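# Sharp risk bounds for multi-indexed recursive kernel-type estimators for spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate a recursive kernel-type estimator on $\mathbb R^d$ can be when nonrandom stepsizes and bandwidths are attached to the sites of an $N$-dimensional lattice. No regular variation is assumed. For a nonnegative kernel, a twice differentiable target and a mixing field, the best MISE of the multi-indexed estimator of Bouzebda and Slaoui on cubes of $\widehat{\mathbf n}$ sites has order $\widehat{\mathbf n}^{-4/(d+2N+2)}$ when $N\ge2$. Normalizing the weights restores the usual rate. The best efficiency that can be guaranteed over rectangles of all shapes is then the $N$th power of the Wolverton–Wagner efficiency. Finally, for a density at a point, we allow arbitrary site-dependent kernels and normalizing constants. The minimax risk of these estimators over Sobolev neighbourhoods exceeds that of the best nonrecursive kernel estimator by exactly $\kappa^N$, where $\kappa>1$ is given in terms of the Gamma function.

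*Keywords:* Asymptotic efficiency; Bandwidth selection; Minimax risk; Spatial data; Stochastic approximation algorithm

## 1. Introduction

The kernel estimator of Rosenblatt (1956) and Parzen (1962) has to be recomputed whenever the sample size, and hence the bandwidth, changes. Wolverton and Wagner (1969) avoided this by giving each observation its own bandwidth, and Hall and Patil (1994) studied the efficiency of weighted versions. Mokkadem et al. (2009) placed these estimators in the framework of stochastic approximation. They showed that, among regularly varying stepsizes and bandwidths, the best MISE efficiency relative to the nonrecursive estimator is

$$\rho(d)=2^{4/(d+4)}\Big(\frac{d+2}{d+4}\Big)^{(2d+4)/(d+4)}<1 .$$

For kernel estimation on random fields, see Tran (1990). Recursive spatial estimators were studied by Amiri et al. (2016), Bouzebda and Slaoui (2018) and El Machkouri and Reding (2021).

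A spatial sample can grow in several directions. Bouzebda and Slaoui (2018) first attach their stepsizes and bandwidths to the lattice sites, which defines an estimator on every rectangle. They then work on cubes, enumerate the sites, and analyse a one-parameter recursion. This paper finds the best possible performance of the multi-indexed estimator. We know of no earlier lower bounds for it.

Let $\mathbf Z_{\mathbf i}=(\mathbf X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\{1,2,\dots\}^N$, be distributed as $(\mathbf X,Y)\in\mathbb R^d\times\mathbb R$, where $\mathbf X$ has density $g$. Inequalities, products and integer parts of vectors are taken coordinatewise. Write $\mathbf 1=(1,\dots,1)$, $\widehat{\mathbf t}=t_1\cdots t_N$ and $\mathcal I_{\mathbf n}=\{\mathbf i:\mathbf 1\le\mathbf i\le\mathbf n\}$. For a measurable function $\varphi$, put

$$\Psi(\mathbf x)=\mathbb E(\varphi(Y)\mid\mathbf X=\mathbf x)\,g(\mathbf x),\qquad \xi_{\mathbf i}(\mathbf x)=\varphi(Y_{\mathbf i})K_{h_{\mathbf i}}(\mathbf x-\mathbf X_{\mathbf i}),$$

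where $K_h=h^{-d}K(\cdot/h)$. This covers the density and the numerators of the regression and conditional distribution functions. Formula (1.1) of Bouzebda and Slaoui (2018), with their coefficients $c_f,d_f$ constant and $\varphi=c_ff+d_f$, reads

$$\widehat\Psi_{\mathbf n}=\Pi_{\mathbf n}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\Pi_{\mathbf i}^{-1}\gamma_{\mathbf i}\,\xi_{\mathbf i},\qquad \Pi_{\mathbf j}=\prod_{\mathbf i\in\mathcal I_{\mathbf j}}(1-\gamma_{\mathbf i}).\tag{1.1}$$

Dividing by the total weight gives

$$\widetilde\Psi_{\mathbf n}=\frac{\sum_{\mathbf i\in\mathcal I_{\mathbf n}}w_{\mathbf i}\xi_{\mathbf i}}{\sum_{\mathbf i\in\mathcal I_{\mathbf n}}w_{\mathbf i}},\qquad w_{\mathbf i}=\gamma_{\mathbf i}/\Pi_{\mathbf i}.\tag{1.2}$$

Every positive array $(w_{\mathbf i})$ arises in this way, as one sees by solving for $\gamma_{\mathbf i}$ inductively. When the rectangle is enlarged in any direction, both estimators are updated by rescaling the old value and adding terms from the new sites.

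We optimize first (1.1), then (1.2), and then all estimators of this additive form. The main difficulty in the last two problems is that the arrays need not be regular, nor products of one-dimensional sequences. We show that self-similar arrays are nevertheless asymptotically optimal. This reduction is in the spirit of the Hunt–Stein theorem and uses the classical common eigenvector argument for cones (Krein and Rutman, 1948; Furstenberg, 1965). The scaling of the pointwise problem follows Donoho and Low (1992), and its extremal problem is solved by Szegő's factorization device (Grenander and Szegő, 1958).

Section 2 contains the assumptions and the three theorems. Section 3 discusses their scope and some open questions. The proofs are in Section 4.

## 2. Assumptions and main results

We measure performance along rectangles of every fixed shape.

**Definition 1.** For a real array $(r_{\mathbf n})$, set

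$$\overline{\lim}\;r_{\mathbf n}=\sup_{\mathbf t\in(0,\infty)^N}\ \limsup_{m\to\infty}\,r_{\lfloor m\mathbf t\rfloor}.$$

This is at most the upper limit of $r_{\mathbf n}$ as $\min_kn_k\to\infty$. Throughout, $\gamma_{\mathbf i}\in(0,1)$ and $h_{\mathbf i}\in(0,1]$ are nonrandom and otherwise arbitrary. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^d)$, and $\mathcal Fu(\omega)=\int e^{-\mathrm i\omega\cdot\mathbf x}u(\mathbf x)\,d\mathbf x$. The Sobolev space $\mathcal S^\beta$ consists of the real $u\in L^2$ with

$$|u|_\beta^2=(2\pi)^{-d}\int|\omega|^{2\beta}|\mathcal Fu(\omega)|^2d\omega<\infty .$$

We use the following conditions.

**(A1)** $K$ is a bounded probability density with mean zero and finite covariance matrix $\Sigma$.

**(A2)** $g$ and $\varphi$ are bounded, $\Psi\in\mathcal S^2$ and $\Psi\ne0$.

**(A3)** For $\mathbf i\ne\mathbf j$, the conditional law of $\mathbf X_{\mathbf j}$ given $\mathbf X_{\mathbf i}$ has a density bounded by $C_0$. The strong mixing coefficient between $\sigma(\mathbf Z_{\mathbf i})$ and $\sigma(\mathbf Z_{\mathbf j})$ is at most $\alpha(\mathbf i-\mathbf j)$, where $\alpha(\mathbf 0)=1$ and $\sum_{\mathbf k\in\mathbb Z^N}\alpha(\mathbf k)^{1/2}<\infty$.

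As usual, $\mathrm{MISE}(\widehat\Psi)=\mathbb E\|\widehat\Psi-\Psi\|^2$.

**Theorem 1.** *Assume (A1)–(A3) and $N\ge2$. There is $c>0$ such that, for every cube $\mathbf n=n\mathbf 1$ and all stepsizes and bandwidths,*

$$\mathrm{MISE}(\widehat\Psi_{\mathbf n})\ge c\,\widehat{\mathbf n}^{-4/(d+2N+2)}.$$

*A single pair of arrays $(\gamma_{\mathbf i})$, $(h_{\mathbf i})$, both tending to zero, attains this order on all cubes.*

**Remark 1.** Each lattice dimension after the first costs as much as two covariates. For $d=1$ and $N=2$, the best rate is $\widehat{\mathbf n}^{-4/7}$ instead of $\widehat{\mathbf n}^{-4/5}$. This does not contradict the results of Bouzebda and Slaoui (2018), which are stated for the enumerated recursion. It shows that the two forms cannot be identified when $N\ge2$.

Put $b=\frac12\sum_{j,k}\Sigma_{jk}\,\partial_j\partial_k\Psi$ and $\sigma^2=\|K\|^2\,\mathbb E\varphi(Y)^2$. The optimal nonrecursive MISE is asymptotic to $C^*\widehat{\mathbf n}^{-4/(d+4)}$, where

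$$C^*=\min_{h>0}\{\|b\|^2h^4+\sigma^2h^{-d}\}.$$

**Theorem 2.** *Assume (A1)–(A3) and $N\ge1$. For all positive weights and all bandwidths,*

$$\overline{\lim}\ \widehat{\mathbf n}^{4/(d+4)}\,\mathrm{MISE}(\widetilde\Psi_{\mathbf n})\ \ge\ \rho(d)^{-N}C^*.$$

*For $w_{\mathbf i}=1$ and $h_{\mathbf i}=\min(1,h_*\widehat{\mathbf i}^{-1/(d+4)})$, with a suitable constant $h_*$, the normalized MISE converges to this bound as $\min_kn_k\to\infty$.*

**Remark 2.** For $d=1$ and $N=1,2,3$, the optimal efficiencies are approximately $0.943$, $0.890$ and $0.839$. If only cubes are considered, efficiency $\rho(d)$ is obtained with $w_{\mathbf i}=1$ and $h_{\mathbf i}$ asymptotically proportional to $(\max_ki_k)^{-N/(d+4)}$, by Lemma 1(iii) below. The restriction $n_1=\dots=n_N$ therefore changes the answer.

One may hope to remove the loss by using signed kernels, or by letting later sites correct the bias of earlier ones. We settle this question for the estimation of $g(\mathbf 0)$ from the $\mathbf X_{\mathbf i}$.

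**Definition 2.** A family of estimators is *additive* if

$$\widehat g_{\mathbf n}=c'_{\mathbf n}+c_{\mathbf n}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\phi_{\mathbf i}(\mathbf X_{\mathbf i})$$

for real constants $c_{\mathbf n},c'_{\mathbf n}$ and measurable real functions $\phi_{\mathbf i}$ that do not depend on $\mathbf n$.

With $\varphi=1$, both (1.1) and (1.2) are additive, whatever the kernel. Fix $\beta>d/2$, $L>0$ and a density $g_0\in\mathcal S^\beta$ with $g_0(\mathbf 0)>0$; elements of $\mathcal S^\beta$ are identified with their continuous versions. Fix also $C_0>\sup g_0$ and $\alpha$ as in (A3). Let $R_{\mathbf n}$ be the supremum of $\mathbb E(\widehat g_{\mathbf n}-g(\mathbf 0))^2$ over all fields satisfying (A3) whose marginal density $g\in\mathcal S^\beta$ satisfies

$$|g-g_0|_\beta\le L,\qquad\sup|g-g_0|\le1/\log(1+\widehat{\mathbf n}).$$

Put $\theta=\frac12-\frac d{4\beta}$ and

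$$R^*(v)=(2\pi)^{-d}\int\frac{vL^2}{L^2+v|\omega|^{2\beta}}\,d\omega .$$

For the nonrecursive estimator, minimizing the asymptotic variance plus the maximal squared bias over kernels and bandwidths gives $R^*(g_0(\mathbf 0))\,\widehat{\mathbf n}^{-2\theta}$. Define

$$G(p)=\frac1{(2p-2\theta)^{2\theta}}\Big(\frac{\Gamma(p+1)}{\Gamma(p+1-2\theta)}\Big)^2,\qquad\kappa=\min_{p>\theta}G(p).$$

The minimum exists because $G$ tends to infinity at both ends of $(\theta,\infty)$.

**Theorem 3.** *In this setting $\kappa>1$ and, for every $N\ge1$,*

$$\inf\ \overline{\lim}\ \widehat{\mathbf n}^{2\theta}R_{\mathbf n}=\kappa^NR^*(g_0(\mathbf 0)),$$

*where the infimum is over all additive families. It is approached by (1.2) with $\varphi=1$, $w_{\mathbf i}=\widehat{\mathbf i}^{\,p-1}$, $h_{\mathbf i}=\widehat{\mathbf i}^{-1/(2\beta)}$ and suitable signed kernels, where $p$ minimizes $G$. This upper bound holds as $\min_kn_k\to\infty$.*

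For example, $\kappa\approx1.027$ when $d=\beta=1$.

## 3. Concluding remarks

The multi-indexed estimator should be normalized. Once it is, each direction in which the region may grow costs the same small factor. Irregular arrays cannot reduce that factor, and in the setting of Theorem 3 no choice of kernels can eliminate it.

The results concern nonrandom tuning parameters. The benchmark in Theorem 3 is the best nonrecursive kernel estimator, and we make no comparison with nonlinear estimators. We have not determined the exact constant in Theorem 1, nor the constants in Theorems 2 and 3 when the ratios $n_k/n_l$ are confined to a prescribed bounded interval.

## 4. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the inequality $|\mathrm{Cov}(\zeta,\zeta')|\le16\alpha\|\zeta\|_\infty\|\zeta'\|_\infty$ for bounded complex variables with mixing coefficient $\alpha$ (Ibragimov, 1962).

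Consider finitely many weights $\varpi_{\mathbf i}\ge0$ with $\delta=1-\sum\varpi_{\mathbf i}\ge0$. Put

$$\mathsf M=\mathrm{MISE}\Big(\sum\varpi_{\mathbf i}\xi_{\mathbf i}\Big),\qquad\mathsf B=\sum\varpi_{\mathbf i}h_{\mathbf i}^2,\qquad\mathsf V=\sum\varpi_{\mathbf i}^2h_{\mathbf i}^{-d}.$$

Given $h_0>0$, let $\mathsf B_0$ and $\mathsf V_0$ be the same sums restricted to $h_{\mathbf i}\le h_0$.

**Lemma 1.** *Under (A1)–(A3), the following hold uniformly in the weights and bandwidths.*

*(i) $c(\delta^2+\mathsf B^2+\mathsf V)\le\mathsf M\le C(\delta^2+\mathsf B^2+\mathsf V)$.*

*(ii) For each $\varepsilon>0$ there is $h_0>0$ such that $\|b\|^2\mathsf B_0^2+\sigma^2\mathsf V_0\le(1+\varepsilon)\mathsf M$ whenever $\delta=0$.*

*(iii) If $\delta=0$, and $\mathsf B_0/\mathsf B\to1$ and $\mathsf V_0/\mathsf V\to1$ for every $h_0$, then $\mathsf M\sim\|b\|^2\mathsf B^2+\sigma^2\mathsf V$.*

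**Proof.** Let $e_h=K_h*\Psi-\Psi$. The bias is $e=-\delta\Psi+\sum\varpi_{\mathbf i}e_{h_{\mathbf i}}$. By (A1),

$$|1-\mathcal FK(\omega)|\le C|\omega|^2,\qquad1-\operatorname{Re}\mathcal FK(\omega)\ge c\min(|\omega|^2,1).$$

Hence $\operatorname{Re}\{1-\sum\varpi_{\mathbf i}\mathcal FK(h_{\mathbf i}\omega)\}\ge\delta+c\mathsf B\min(|\omega|^2,1)$, and Plancherel's theorem gives

$$c(\delta+\mathsf B)\le\|e\|\le C(\delta+\mathsf B).\tag{4.1}$$

Since $\mathcal Fb=-\frac12\omega^\top\Sigma\omega\,\mathcal F\Psi$, the same theorem and dominated convergence give

$$\|e_h\|\le Ch^2,\qquad\langle e_h,b\rangle\ge0,\qquad\lim_{h\to0}\|h^{-2}e_h-b\|=0.\tag{4.2}$$

Let $C_{\mathbf{ij}}=\int\mathrm{Cov}(\xi_{\mathbf i}(\mathbf x),\xi_{\mathbf j}(\mathbf x))\,d\mathbf x$. Then $C_{\mathbf{ii}}=\sigma^2h_{\mathbf i}^{-d}+O(1)$. For $\mathbf i\ne\mathbf j$, the bound on the conditional density gives $|C_{\mathbf{ij}}|\le C$. Plancherel's theorem and the covariance inequality, applied to the variables $\varphi(Y_{\mathbf i})e^{-\mathrm i\omega\cdot\mathbf X_{\mathbf i}}$, give $|C_{\mathbf{ij}}|\le C\alpha(\mathbf i-\mathbf j)(h_{\mathbf i}h_{\mathbf j})^{-d/2}$; compare Rio (2000, Chapter 1). Thus

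$$|C_{\mathbf{ij}}-\sigma^2h_{\mathbf i}^{-d}1_{\{\mathbf i=\mathbf j\}}|\le C(h_{\mathbf i}h_{\mathbf j})^{-d/2}\min\{\alpha(\mathbf i-\mathbf j)^{1/2},(h_{\mathbf i}h_{\mathbf j})^{d/2}\}.\tag{4.3}$$

Put $\varepsilon_0=C\sum_{\mathbf k}\min\{\alpha(\mathbf k)^{1/2},h_0^{d/2}\}$, which tends to zero with $h_0$. By Young's convolution inequality, pairs with $\min(h_{\mathbf i},h_{\mathbf j})\le h_0$ contribute $\sigma^2\mathsf V_0$ to the integrated variance $\mathrm{IV}$, up to an error of at most $\varepsilon_0\mathsf V$. The remaining pairs form an integrated variance, which lies in $[0,C(\mathsf V-\mathsf V_0)]$. Therefore

$$-\varepsilon_0\mathsf V\le\mathrm{IV}-\sigma^2\mathsf V_0\le\varepsilon_0\mathsf V+C(\mathsf V-\mathsf V_0).\tag{4.4}$$

Fix $h_0$ with $\varepsilon_0\le\sigma^2/2$. Since $\mathsf V-\mathsf V_0\le h_0^{-d-4}\mathsf B^2$, (4.1) and (4.4) prove (i).

If $\delta=0$, (4.2) gives $\|e\|\ge\langle e,b\rangle/\|b\|\ge(1-o(1))\|b\|\mathsf B_0$ as $h_0\to0$. Together with (4.4) and $\mathsf V\le C\mathsf M$, this proves (ii). Part (iii) follows from (4.2) and (4.4). ∎

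### Proof of Theorem 1

Form a random set $S\subset\mathcal I_{\mathbf n}$ by selecting each site $\mathbf i$ independently with probability $\gamma_{\mathbf i}$. The weight of $\xi_{\mathbf i}$ in (1.1) is

$$\varpi_{\mathbf i}=\gamma_{\mathbf i}\prod_{\mathbf j\in\mathcal I_{\mathbf n}\setminus\mathcal I_{\mathbf i}}(1-\gamma_{\mathbf j})=\mathbb P(\mathbf i\text{ is the greatest element of }S).$$

So $\delta$ is the probability that $S$ has no greatest element, and Lemma 1 applies.

*Lower bound.* If $\mathbf i$ and $\mathbf j$ are incomparable, the probability that they are exactly the maximal elements of $S$ is

$$\gamma_{\mathbf i}\gamma_{\mathbf j}\prod_{\mathbf l\in\mathcal I_{\mathbf n}\setminus(\mathcal I_{\mathbf i}\cup\mathcal I_{\mathbf j})}(1-\gamma_{\mathbf l})\ge\varpi_{\mathbf i}\varpi_{\mathbf j}.$$

Let $\iota(\mathbf i)$ be the total weight of the sites incomparable with $\mathbf i$. Summing over pairs gives $\sum\varpi_{\mathbf i}\iota(\mathbf i)\le2\delta$.

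Put $\varepsilon=40(\delta+\mathsf B+\mathsf V^{1/2})$. By Lemma 1(i), it suffices to bound $\varepsilon^2$ from below. We may assume that $\varepsilon$ is less than a small constant depending on $N$ and $d$. Discard the sites with $\iota(\mathbf i)>\varepsilon$ or $h_{\mathbf i}^2>\varepsilon$. By Markov's inequality, the remaining weight is at least $9/10$.

We now cover most of this weight by few sites. Let $F_k(x)=\sum_{i_k\le x}\varpi_{\mathbf i}$ and $I_k(x)=[F_k(x-1),F_k(x)]$. Sites $\mathbf j$ with $j_k<i_k$ and $j_l>i_l$ are incomparable with $\mathbf i$, so

$$F_k(i_k-1)-F_l(i_l)\le\iota(\mathbf i)\quad\text{for all }k,l.$$

Hence, for a remaining site, all the intervals $I_k(i_k)$ meet $[u,u+\varepsilon]$, where $u=\min_lF_l(i_l)$. For integers $0\le r\le1/\varepsilon$, let $J_r=[r\varepsilon,(r+2)\varepsilon]$ and

$$Q_r=\{\mathbf i\in\mathcal I_{\mathbf n}:I_k(i_k)\cap J_r\ne\emptyset\text{ for all }k\}.$$

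These sets cover the remaining sites.

Let $n_{k,r}$ be the number of $x$ with $I_k(x)\subset J_r$. At most two further intervals $I_k(x)$ meet $J_r$. Thus $\#Q_r\le\prod_k(n_{k,r}+2)$, and also $\sum_rn_{k,r}\le3n$.

Call $\mathbf i\in Q_r$ a corner if no $I_k(i_k)$ is contained in $J_r$. Each $Q_r$ has at most $2^N$ corners, and its other sites have total weight at most $2N\varepsilon$. Since $\sum\varpi_{\mathbf i}^2\le\mathsf V\le\varepsilon^2$, all the corners together have weight at most $C\varepsilon^{1/2}\le1/10$. At most $1/(20N\varepsilon)$ indices $r$ satisfy $\sum_kn_{k,r}>60N^2n\varepsilon$, and the noncorner sites of these $Q_r$ have weight at most $1/10$.

Consequently, weight at least $1/2$ lies on at most $C\varepsilon^{-1}(n\varepsilon+1)^N$ sites, all with $h_{\mathbf i}^2\le\varepsilon$. By Cauchy–Schwarz,

$$\tfrac14\le C\varepsilon^{-1}(n\varepsilon+1)^N\varepsilon^{d/2}\,\mathsf V\le C\varepsilon^{1+d/2}(n\varepsilon+1)^N .$$

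As $\varepsilon$ is small, this forces $n\varepsilon\ge1$. It then gives $\varepsilon^{1+d/2+N}\ge c/\widehat{\mathbf n}$, as required.

*Upper bound.* Let $\vartheta=2N/(d+2N+2)<1$, and call $t=\max_ki_k$ the level of $\mathbf i$. Let $A_t$ be the set of sites of level $t$ with $\min_ki_k\ge t-t^{1-\vartheta}$. Then $\#A_t\ge ct^{(1-\vartheta)(N-1)}$. At level $t$, take $h_{\mathbf i}=t^{-\vartheta/2}$ and

$$\gamma_{\mathbf i}=\frac1{(t+1)\,\#A_t}\ \text{ for }\mathbf i\in A_t,\qquad\gamma_{\mathbf i}=2^{-t}t^{-N}\ \text{ otherwise}.$$

The probability that $S$ has no site of level above $t$ is at most $(t+2)/(n+2)$. Hence $\varpi_{\mathbf i}\le3t\gamma_{\mathbf i}/n$. Using $\vartheta d/2-(1-\vartheta)(N-1)=1-2\vartheta$, we get

$$\mathsf B\le\frac Cn\sum_{t\le n}t^{-\vartheta}\le Cn^{-\vartheta},\qquad\mathsf V\le\frac C{n^2}\sum_{t\le n}t^{1-2\vartheta}\le Cn^{-2\vartheta}.$$

If $S$ contains a site of $A_t$ and no other site of level above $t-t^{1-\vartheta}$, that site is its greatest element. The stepsizes at levels in $(t-t^{1-\vartheta},t]$ sum to $O(t^{-\vartheta})$. A union bound over the highest level in $S$ gives

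$$\delta\le\frac2n+\sum_{t\le n}\frac{3t}n\big(2^{-t}+Ct^{-1-\vartheta}\big)\le Cn^{-\vartheta}.$$

Lemma 1(i) completes the proof, since $n^{-2\vartheta}=\widehat{\mathbf n}^{-4/(d+2N+2)}$. ∎

### Reduction to self-similar arrays

The next lemma serves both remaining theorems. Fix $\theta\in(0,1/2)$, a real Hilbert space $\mathbb H$, and a strongly continuous group $(D_\lambda)_{\lambda>0}$ of linear isometries of $\mathbb H$, with $D_\lambda D_{\lambda'}=D_{\lambda\lambda'}$. Let $\mathcal X$ be the space of all maps

$$x=(W,B,U):(0,\infty)^N\to\mathbb R\times\mathbb R\times\mathbb H,$$

with the topology of pointwise convergence, $\mathbb H$ carrying its weak topology. The continuous linear operators

$$T_{\mathbf s}x(\mathbf t)=\big(W(\mathbf{st}),\ \widehat{\mathbf s}^{\,\theta}B(\mathbf{st}),\ \widehat{\mathbf s}^{\,\theta-1/2}D_{\widehat{\mathbf s}}U(\mathbf{st})\big),\qquad\mathbf s\in(0,\infty)^N,$$

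commute. A box is a set $Q=\prod_k(s_k,t_k]$ with $0\le s_k<t_k$, and $|Q|$ is its volume. We write $W(Q)$, $B(Q)$, $U(Q)$ for the rectangular increments over $Q$, all maps being zero on the coordinate hyperplanes.

Consider real arrays $W_{\mathbf n},B_{\mathbf n}$ and vectors $u_{\mathbf i}\in\mathbb H$. Suppose that, for each $\mathbf t$, $W_{\lfloor m\mathbf t\rfloor}\ne0$ for large $m$. Put $U_{\mathbf n}=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}u_{\mathbf i}$ and

$$x^0(\mathbf t)=(W_{\lfloor\mathbf t\rfloor},B_{\lfloor\mathbf t\rfloor},U_{\lfloor\mathbf t\rfloor}),\qquad x_m=T_{m\mathbf 1}x^0/W_{m\mathbf 1}.$$

Given $\eta\in(0,1)$, call a pair $\mathbf s\le\mathbf t$ *close* if $\widehat{\mathbf s}\ge(1-\eta)\widehat{\mathbf t}$. Given exponents $p_k$, put $q_k=p_k+\frac12-\theta$. If all $p_k>\theta$, put

$$P_{\mathbf p}(\tau)=\prod_{k=1}^N\frac{q_k^2+\tau^2}{2(p_k-\theta)}.$$

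**Lemma 2.** *Suppose that:*

*(a) $\overline{\lim}\ \widehat{\mathbf n}^{2\theta}W_{\mathbf n}^{-2}\big(B_{\mathbf n}^2+\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\|u_{\mathbf i}\|_{\mathbb H}^2\big)\le A<\infty$;*

*(b) for some $\eta$ and every close pair, $\frac12\le W_{\lfloor m\mathbf s\rfloor}/W_{\lfloor m\mathbf t\rfloor}\le2$ for large $m$;*

*(c) all cluster points of $(x_m)$ lie in a closed convex cone $\mathcal L\subset\mathcal X$, invariant under every $T_{\mathbf s}$, on which $W(\mathbf 1)>0$ implies $U(\mathbf 1)\ne0$.*

*Then $\mathcal L$ contains an element*

$$W(\mathbf t)=\prod_kt_k^{p_k},\qquad B(\mathbf t)=B_*\prod_kt_k^{p_k-\theta},\qquad U(\mathbf t)=\Big(\prod_kt_k^{q_k}\Big)D_{1/\widehat{\mathbf t}}\,U_*,\tag{4.5}$$

*with all $p_k>\theta$ and*

$$B_*^2+\int P_{\mathbf p}\,d\mu\le A.\tag{4.6}$$

*Here $\mu$ is the measure on $\mathbb R$, given by Bochner's theorem, for which $\langle D_\lambda U_*,U_*\rangle_{\mathbb H}=\int\lambda^{\mathrm i\tau}d\mu(\tau)$.*

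**Proof.** Let $\mathcal C$ be the set of $x\in\mathcal L$ that satisfy $W(\mathbf 1)=1$, the inequalities $\frac12W(\mathbf t)\le W(\mathbf s)\le2W(\mathbf t)$ for all close pairs, and

$$\Big(B(\mathbf t)^2+\sum_j\frac{\|U(Q_j)\|_{\mathbb H}^2}{|Q_j|}\Big)^{1/2}\le A^{1/2}\,\widehat{\mathbf t}^{-\theta}W(\mathbf t)\tag{4.7}$$

for every $\mathbf t$ and every finite family of disjoint boxes $Q_j\subset(\mathbf 0,\mathbf t]$. These conditions are closed and convex.

Any $\mathbf t$ can be joined to $\mathbf 1$ by finitely many close pairs. Hence, on $\mathcal C$, $W(\mathbf t)$ is bounded above and below by positive constants depending on $\mathbf t$. By (4.7) with the single box $(\mathbf 0,\mathbf t]$, $B(\mathbf t)$ and $U(\mathbf t)$ are bounded too. Tychonoff's theorem and the weak compactness of balls show that $\mathcal C$ is compact.

In the same way, (a) and (b) show that $(x_m(\mathbf t))_m$ is bounded for each $\mathbf t$, so $(x_m)$ has a cluster point. The box $mQ$ contains $(1+o(1))m^N|Q|$ sites. Applying Cauchy–Schwarz to the sum of the $u_{\mathbf i}$ over each $mQ_j$, we see from (a) that $x_m$ satisfies each instance of (4.7) up to $o(1)$. The cluster point therefore belongs to $\mathcal C$, and $\mathcal C\ne\emptyset$.

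The inequalities defining $\mathcal C$ are preserved by $T_{\mathbf s}$. So $\Phi_{\mathbf s}x=T_{\mathbf s}x/W(\mathbf s)$ is a continuous map of $\mathcal C$ into itself. By Zorn's lemma, there is a minimal nonempty compact convex set $\mathcal K\subset\mathcal C$ invariant under all $\Phi_{\mathbf s}$.

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Thus, for each $\mathbf s$, there is $\lambda>0$ for which $\{x\in\mathcal K:T_{\mathbf s}x=\lambda x\}$ is nonempty. This set is compact and convex, and it is invariant because the operators commute. By minimality, it equals $\mathcal K$.

Hence any $x\in\mathcal K$ satisfies $T_{\mathbf s}x=W(\mathbf s)x$ for all $\mathbf s$. Its component $W$ is positive, multiplicative and bounded on an open set, so it is a product of powers. Evaluating the identity at $\mathbf 1$ gives (4.5), and $U_*\ne0$ by (c).

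Take $\mathbf t=\mathbf 1$ in (4.7). The single box $(\mathbf 0,\mathbf s]$ gives $\|U_*\|_{\mathbb H}^2\prod_ks_k^{2q_k-1}\le A$ for all $\mathbf s\le\mathbf 1$, so $q_k\ge1/2$. For a box $Q=\prod_k(s_k,t_k]$ with all $s_k>0$,

$$\|U(Q)\|_{\mathbb H}^2=\int\prod_k\big|t_k^{q_k+\mathrm i\tau}-s_k^{q_k+\mathrm i\tau}\big|^2d\mu(\tau).$$

Use regular partitions of $(\varepsilon,1]^N$ with mesh tending to zero, apply Fatou's lemma, and let $\varepsilon\to0$. This gives

$$B_*^2+\int\prod_k\Big\{(q_k^2+\tau^2)\int_0^1t^{2q_k-2}dt\Big\}d\mu(\tau)\le A .$$

Finiteness forces $q_k>1/2$. Since $2q_k-1=2(p_k-\theta)$, (4.6) follows. ∎

### Proof of Theorem 2

In this proof $\theta=2/(d+4)$, so that $\theta d/2=1-2\theta$. Rescaling $h$ gives, for $y,y'>0$,

$$\min_{h>0}\{y\|b\|^2h^4+y'\sigma^2h^{-d}\}=C^*y^{1-2\theta}y'^{\,2\theta}.$$

Consequently, for $p_k>\theta$,

$$\min_{h>0}\Big\{\|b\|^2h^4\prod_k\frac{p_k^2}{(p_k-\theta)^2}+\frac{\sigma^2}{h^d}\prod_k\frac{p_k^2}{2(p_k-\theta)}\Big\}=C^*\prod_k\frac{p_k^2}{2^{2\theta}(p_k-\theta)^{2-2\theta}}.\tag{4.8}$$

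Each factor on the right is smallest at $p_k=1$, where it equals $1/\rho(d)$.

*Upper bound.* For the stated arrays,

$$\mathsf B\sim h_*^2(1-\theta)^{-N}\widehat{\mathbf n}^{-\theta},\qquad\mathsf V\sim h_*^{-d}(2-2\theta)^{-N}\widehat{\mathbf n}^{-2\theta}.$$

Only finitely many bandwidths exceed a given $h_0$, and each of these sites has weight $1/\widehat{\mathbf n}$. So Lemma 1(iii) applies. Take for $h_*$ the minimizer in (4.8) with all $p_k=1$.

*Lower bound.* We may assume that the upper limit in the theorem is finite. Let $A$ be any larger number. Choose $h_0$ by Lemma 1(ii), with $\varepsilon$ so small that $1+\varepsilon$ times the upper limit is at most $A$. Take $\mathbb H=\mathbb R$, let $D_\lambda$ be the identity, and put $w'_{\mathbf i}=w_{\mathbf i}1_{\{h_{\mathbf i}\le h_0\}}$ and

$$W_{\mathbf n}=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}w'_{\mathbf i},\qquad B_{\mathbf n}=\|b\|\sum_{\mathbf i\in\mathcal I_{\mathbf n}}w'_{\mathbf i}h_{\mathbf i}^2,\qquad u_{\mathbf i}=\sigma w'_{\mathbf i}h_{\mathbf i}^{-d/2}.$$

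The fraction of weight removed is at most $h_0^{-2}\mathsf B$, which tends to zero along each sequence $\lfloor m\mathbf t\rfloor$ by Lemma 1(i). Thus condition (a) of Lemma 2 holds.

Put $c_1=\|b\|^{1-2\theta}\sigma^{2\theta}$. Let $\mathcal L$ consist of the $x\in\mathcal X$ such that, for every box $Q$,

$$B(Q)\ge0,\qquad U(Q)\ge0,\qquad c_1W(Q)\le B(Q)^{1-2\theta}U(Q)^{2\theta}.\tag{4.9}$$

The geometric mean is concave, so $\mathcal L$ is a closed convex cone. It is invariant under $T_{\mathbf s}$, and it contains $x^0$ by Hölder's inequality. Taking $Q=(\mathbf 0,\mathbf 1]$ completes the verification of (c).

For a close pair, put $\mathbf n'=\lfloor m\mathbf s\rfloor$ and $\mathbf n=\lfloor m\mathbf t\rfloor$. The Hölder and Cauchy–Schwarz inequalities and (a) give

$$0\le c_1(W_{\mathbf n}-W_{\mathbf n'})\le B_{\mathbf n}^{1-2\theta}\Big\{(\widehat{\mathbf n}-\widehat{\mathbf n}')\sum_{\mathbf i\in\mathcal I_{\mathbf n}}u_{\mathbf i}^2\Big\}^\theta\le(A^{1/2}\eta^\theta+o(1))W_{\mathbf n}.$$

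So (b) holds for small $\eta$.

Now apply (4.9) to the element (4.5), on boxes shrinking to $\mathbf 1$:

$$c_1\prod_kp_k\le\Big\{B_*\prod_k(p_k-\theta)\Big\}^{1-2\theta}\Big\{U_*\prod_kq_k\Big\}^{2\theta}.$$

Define $h>0$ by $B_*=\|b\|h^2\prod_kp_k/(p_k-\theta)$. The last inequality becomes $U_*\prod_kq_k\ge\sigma h^{-d/2}\prod_kp_k$. Here $\mu$ is a point mass of size $U_*^2$ at zero. Hence (4.6) and (4.8) give $A\ge\rho(d)^{-N}C^*$. ∎

### An extremal problem

From now on $\theta=\frac12-\frac d{4\beta}$ and $a=1-2\theta=d/(2\beta)$. Let $\nu$ be the constant for which

$$(2\pi)^{-d}\int F(|\omega|^{2\beta})\,d\omega=\nu\int_0^\infty F(y)y^{a-1}dy\quad\text{for all measurable }F\ge0 .$$

Let $\mathcal A$ be the affine space of complex functions $\Lambda$ on $(0,\infty)$ with $\Lambda\in L^2(y^{a-1}dy)$ and $1-\Lambda\in L^2(y^{a-2}dy)$. Equivalently, $\Lambda-1_{(0,1]}\in L^2((y^{a-1}+y^{a-2})dy)$. In the strip $-\theta<\operatorname{Re}z<a/2$, define

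$$\mathcal M\Lambda(z)=\frac1z+\int_0^\infty(\Lambda(y)-1_{(0,1]}(y))\,y^{z-1}dy .$$

Let $H^2$ be the space of holomorphic functions on this strip whose $L^2$ norms on vertical lines are bounded. By the theorem of Paley and Wiener (1934) for a strip, $\mathcal M$ is a bijection from $\mathcal A$ onto $1/z+H^2$. Moreover, the norm of an $H^2$ function on any vertical line is at most the sum of the norms of its two boundary values.

The right and left boundary values of $\mathcal M\Lambda$ are the Mellin transforms of $\Lambda$ and $\Lambda-1$. Their squared norms are $2\pi\int|\Lambda|^2y^{a-1}dy$ and $2\pi\int|1-\Lambda|^2y^{a-2}dy$, respectively. For $v>0$ and a positive function $P$, put

$$J_P(\Lambda)=\frac\nu{2\pi}\int\Big\{L^2|\mathcal M\Lambda(-\theta+\mathrm i\tau)|^2+vP(\tau)|\mathcal M\Lambda(a/2+\mathrm i\tau)|^2\Big\}d\tau .$$

**Lemma 3.** *If all $p_k>\theta$, then*

$$\min_{\mathcal A}J_{P_{\mathbf p}}=R^*(v)\prod_kG(p_k),$$

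*and $G(p_k)>1$. There is a real minimizer whose transform decays exponentially as $|\operatorname{Im}z|\to\infty$, uniformly in the closed strip.*

**Proof.** For $P=1$, pointwise minimization in $y$ gives $\min J_1=R^*(v)$. The minimizer is $\Lambda_0(y)=(1+vy/L^2)^{-1}$, and $\mathcal M\Lambda_0(z)=(L^2/v)^z\pi/\sin\pi z$. Define

$$O(z)=\prod_k(2p_k-2\theta)^{-z-\theta}\frac{\Gamma(p_k+1+z)}{\Gamma(p_k+1-2\theta-z)}.$$

This function has no zeros or poles in the closed strip. On the left boundary, the two Gamma values in each factor are conjugate. On the right boundary, their ratio is $\Gamma(q_k+1+\mathrm i\tau)/\Gamma(q_k-\mathrm i\tau)$, of modulus $|q_k+\mathrm i\tau|$. Thus

$$|O(-\theta+\mathrm i\tau)|=1,\qquad|O(a/2+\mathrm i\tau)|^2=P_{\mathbf p}(\tau),\qquad O(0)^2=\prod_kG(p_k).$$

By Stirling's formula, $|O(z)|\asymp(1+|z|)^{2N(\operatorname{Re}z+\theta)}$ in the strip. So $1/O$ is bounded and $O$ grows at most polynomially.

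Suppose that $J_{P_{\mathbf p}}(\Lambda)<\infty$. The function $F=O\,\mathcal M\Lambda/O(0)-1/z$ is holomorphic and has square-integrable boundary values. For $0<\varepsilon\le1$, the functions $e^{\varepsilon z^2}F$ belong to $H^2$ and have uniformly bounded boundary norms. Letting $\varepsilon\to0$ shows that $F\in H^2$. Therefore $O\,\mathcal M\Lambda/O(0)=\mathcal M\Lambda_1$ for some $\Lambda_1\in\mathcal A$, and

$$J_{P_{\mathbf p}}(\Lambda)=O(0)^2J_1(\Lambda_1)\ge O(0)^2R^*(v).$$

Equality holds for $\mathcal M\Lambda=O(0)\,\mathcal M\Lambda_0/O$. This function decays exponentially, is real on the real axis, and has a single simple pole, at zero, with residue one. It is therefore the transform of a real element of $\mathcal A$.

Finally, take $N=1$. Since $q_1^2\ge2q_1-1$, we have $|1/O|\le1$ on the boundary. The function $1/O$ is bounded and nonconstant, so the maximum principle for a strip gives $G(p_1)=O(0)^2>1$. ∎

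### Proof of Theorem 3

Lemma 3 gives $\kappa>1$.

*Lower bound.* Suppose that $\overline{\lim}\,\widehat{\mathbf n}^{2\theta}R_{\mathbf n}<A<\infty$, and fix $0<v<g_0(\mathbf 0)$. Choose a ball $\Omega$ centred at $\mathbf 0$ and $0<\varepsilon_1<C_0-\sup g_0$ such that $g_0\ge v+\varepsilon_1$ on $\Omega$.

Let $\mathcal D$ be the set of smooth compactly supported $f$ with $\int f=0$ and $|f|_\beta=L$. Let $\mathcal D_{\mathbf n}$ consist of $0$ and of those $f\in\mathcal D$ that are supported in $\Omega$ and satisfy $\sup|f|\le\min\{\varepsilon_1,1/\log(1+\widehat{\mathbf n})\}$. For $f\in\mathcal D_{\mathbf n}$, the independent fields with marginal densities $g_0\pm f$ are allowed in $R_{\mathbf n}$.

Take $\mathbb H=L^2(\mathbb R^d)$ with $\|u\|_{\mathbb H}^2=v\|u\|^2$, and put

$$D_\lambda u(\mathbf x)=\lambda^{-a/2}u(\lambda^{-1/(2\beta)}\mathbf x),\qquad f_\lambda(\mathbf x)=\lambda^{-\theta}f(\lambda^{1/(2\beta)}\mathbf x).$$

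The map $f\mapsto f_\lambda$ preserves $\mathcal D$. For $W\in\mathbb R$ and $U\in\mathbb H$,

$$Wf_\lambda(\mathbf 0)-\langle U,f_\lambda\rangle=\lambda^{-\theta}\{Wf(\mathbf 0)-\lambda^{\theta-1/2}\langle D_\lambda U,f\rangle\}.\tag{4.10}$$

For fixed $f\in\mathcal D$ and $\lambda\asymp\widehat{\mathbf n}\to\infty$, eventually $f_\lambda\in\mathcal D_{\mathbf n}$.

By rescaling, choose $f^*\in\mathcal D$ with $f^*(\mathbf 0)=20A^{1/2}$. For large $\widehat{\mathbf n}$, a constant estimator has risk at least $400A\,\widehat{\mathbf n}^{-2\theta}$ at one of $g_0\pm f^*_{\widehat{\mathbf n}}$. Hence $c_{\lfloor m\mathbf t\rfloor}\ne0$ for each $\mathbf t$ and all large $m$. Since the risk is then finite for the independent field with density $g_0$, every $\phi_{\mathbf i}$ is square integrable under $g_0$.

Let $\bar\phi_{\mathbf i}$ be the Lebesgue average of $\phi_{\mathbf i}$ on $\Omega$. Put

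$$u_{\mathbf i}=(\phi_{\mathbf i}-\bar\phi_{\mathbf i})1_\Omega,\qquad W_{\mathbf n}=1/c_{\mathbf n},\qquad B_{\mathbf n}=W_{\mathbf n}\sup_{f\in\mathcal D_{\mathbf n}}\big|f(\mathbf 0)-\langle U_{\mathbf n},f\rangle/W_{\mathbf n}\big|,$$

with $W_{\mathbf n}=1$ if $c_{\mathbf n}=0$. We check the conditions of Lemma 2.

(a) For $f\in\mathcal D_{\mathbf n}$, the variance of $\phi_{\mathbf i}(\mathbf X_{\mathbf i})$ under either of $g_0\pm f$ is at least $v\|u_{\mathbf i}\|^2$. When $c_{\mathbf n}\ne0$, the two biases of $\widehat g_{\mathbf n}$ differ by $2\{\langle U_{\mathbf n},f\rangle/W_{\mathbf n}-f(\mathbf 0)\}$. Therefore

$$R_{\mathbf n}\ge W_{\mathbf n}^{-2}\Big(B_{\mathbf n}^2+\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\|u_{\mathbf i}\|_{\mathbb H}^2\Big).$$

(b) Take $\eta\le1/2$ and a close pair. Put $\mathbf n'=\lfloor m\mathbf s\rfloor$, $\mathbf n=\lfloor m\mathbf t\rfloor$ and $\psi=f^*_{\widehat{\mathbf n}}/f^*_{\widehat{\mathbf n}}(\mathbf 0)$. For large $m$, (a) shows that both $\langle U_{\mathbf n},\psi\rangle/W_{\mathbf n}$ and $\langle U_{\mathbf n'},\psi\rangle/W_{\mathbf n'}$ lie in $[0.9,1.1]$. Since $\|\psi\|^2=C\widehat{\mathbf n}^{-a}$, Cauchy–Schwarz and (a) also give

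$$|\langle U_{\mathbf n}-U_{\mathbf n'},\psi\rangle|\le C(\eta\widehat{\mathbf n})^{1/2}\,\widehat{\mathbf n}^{-\theta-a/2}|W_{\mathbf n}|=C\eta^{1/2}|W_{\mathbf n}|.$$

The constant does not depend on $\eta$ or on the pair. Choosing $C\eta^{1/2}\le0.1$ proves (b).

(c) Let $\mathcal L$ be the set of $x\in\mathcal X$ with

$$|W(\mathbf t)f(\mathbf 0)-\langle U(\mathbf t),f\rangle|\le B(\mathbf t)\quad\text{for all }\mathbf t\text{ and all }f\in\mathcal D.\tag{4.11}$$

This is a closed convex cone, and it is invariant by (4.10). By (b), $W_{\lfloor m\mathbf t\rfloor}$ and $W_{m\mathbf 1}$ eventually have the same sign. So (4.10), with $\lambda=m^N$, shows that $x_m$ satisfies each instance of (4.11) for large $m$. Finally, $f(\mathbf 0)$ is unbounded on $\mathcal D$, so $W(\mathbf 1)>0$ implies $U(\mathbf 1)\ne0$ on $\mathcal L$.

Lemma 2 now provides $\mathbf p$, $B_*$ and $U_*$ satisfying (4.6), with

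$$L\,|f(\mathbf 0)-\langle U_*,f\rangle|\le B_*|f|_\beta$$

for all smooth compactly supported $f$ of integral zero. Such functions are dense in $\mathcal S^\beta$, because $f-r^{-d}f(\cdot/r)\to f$ as $r\to\infty$. The inequality therefore holds on $\mathcal S^\beta$. Taking $\mathcal Ff=(1-\mathcal FU_*)|\omega|^{-2\beta}$ on increasing annuli, and zero elsewhere, we obtain

$$B_*^2\ge L^2(2\pi)^{-d}\int|1-\mathcal FU_*(\omega)|^2|\omega|^{-2\beta}d\omega.\tag{4.12}$$

For a unit vector $\mathbf e$, put $\Lambda_{\mathbf e}(y)=\mathcal FU_*(y^{1/(2\beta)}\mathbf e)$. Since $U_*\in L^2$ and (4.12) holds, $\Lambda_{\mathbf e}\in\mathcal A$ for almost every $\mathbf e$. The operator $D_\lambda$ replaces $\Lambda_{\mathbf e}(y)$ by $\lambda^{a/2}\Lambda_{\mathbf e}(\lambda y)$, and so multiplies $\mathcal M\Lambda_{\mathbf e}(a/2+\mathrm i\tau)$ by $\lambda^{-\mathrm i\tau}$. As $P_{\mathbf p}$ is even, Plancherel's theorem gives

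$$\int P_{\mathbf p}\,d\mu=\frac{v\nu}{2\pi}\iint P_{\mathbf p}(\tau)|\mathcal M\Lambda_{\mathbf e}(a/2+\mathrm i\tau)|^2d\tau\,d\mathbf e,$$

where $d\mathbf e$ is the uniform probability on the unit sphere. Combining this with (4.6), (4.12) and Lemma 3,

$$A\ge\int J_{P_{\mathbf p}}(\Lambda_{\mathbf e})\,d\mathbf e\ge\kappa^NR^*(v).$$

Letting $v\uparrow g_0(\mathbf 0)$ proves the lower bound.

*Upper bound.* Take $v=g_0(\mathbf 0)$, let $p$ minimize $G$, and put $\mathbf p=p\mathbf 1$. For $\chi\in\mathcal A$, define

$$\Lambda_\chi(y)=p^N\int_{(0,1]^N}\widehat{\mathbf t}^{\,p-1}\chi(y/\widehat{\mathbf t}\,)\,d\mathbf t,\qquad\text{so that}\qquad\mathcal M\Lambda_\chi(z)=\Big(\frac p{p+z}\Big)^N\mathcal M\chi(z).$$

The multiplier is bounded on the strip because $p>\theta$. Since $q_k=p+a/2$,

$$J_{P_{\mathbf p}}(\Lambda_\chi)=\nu L^2\int|1-\Lambda_\chi|^2y^{a-2}dy+\nu v\Big(\frac{p^2}{2p-2\theta}\Big)^N\int|\chi|^2y^{a-1}dy.\tag{4.13}$$

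This expression is continuous in $\chi$ for the distance of $L^2((y^{a-1}+y^{a-2})dy)$. The minimizer in Lemma 3 equals $\Lambda_\chi$ for a real $\chi\in\mathcal A$, because its transform decays exponentially. By density, we can make (4.13) arbitrarily close to $\kappa^NR^*(v)$ with a real smooth $\chi$ that equals one near zero and vanishes for large $y$.

Fix such a $\chi$, and define $K$ by $\mathcal FK(\omega)=\chi(|\omega|^{2\beta})$. Then $K$ is an even Schwartz function with integral one. Use the weights and bandwidths of the theorem, let $\varpi_{\mathbf i}$ be the normalized weights, and let $\min_kn_k\to\infty$. The bias is

$$(2\pi)^{-d}\int\{\Lambda_{\mathbf n}(|\omega|^{2\beta}/\widehat{\mathbf n})-1\}\,\mathcal Fg(\omega)\,d\omega,\qquad\Lambda_{\mathbf n}(y)=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\varpi_{\mathbf i}\,\chi(y\widehat{\mathbf n}/\widehat{\mathbf i}\,).$$

The map $r\mapsto1-\chi(\cdot/r)$ is continuous into $L^2(y^{a-2}dy)$ and has norm $Cr^{-\theta}$. Thus $1-\Lambda_{\mathbf n}$ is, up to a factor tending to one, a Riemann sum whose integrand is dominated in norm by the integrable function $C\max(1,\widehat{\mathbf t}^{\,p-1-\theta})$. It converges to $1-\Lambda_\chi$ in $L^2(y^{a-2}dy)$.

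By Cauchy–Schwarz, the squared contribution of $g-g_0$ to the bias is at most $\widehat{\mathbf n}^{-2\theta}(1+o(1))$ times the first term of (4.13). The contribution of $g_0$ is $o(\widehat{\mathbf n}^{-\theta})$. To see this, split its integral at $|\omega|^{2\beta}=\widehat{\mathbf n}^{1/2}$. On the lower part, the norm of $(1-\Lambda_{\mathbf n})1_{\{y\le\widehat{\mathbf n}^{-1/2}\}}$ tends to zero. On the upper part, the tail of the integral defining $|g_0|_\beta^2$ tends to zero.

For the variance, we have

$$\mathsf V\sim\Big(\frac{p^2}{2p-2\theta}\Big)^N\widehat{\mathbf n}^{-2\theta}.$$

The finitely many sites with $h_{\mathbf i}>h_0$ contribute $O(\widehat{\mathbf n}^{-2p})=o(\mathsf V)$ to this sum. For $\mathbf i\ne\mathbf j$, (A3) gives

$$|\mathrm{Cov}(K_{h_{\mathbf i}}(\mathbf X_{\mathbf i}),K_{h_{\mathbf j}}(\mathbf X_{\mathbf j}))|\le C\min\{1,\alpha(\mathbf i-\mathbf j)(h_{\mathbf i}h_{\mathbf j})^{-d}\},$$

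which is bounded by the right side of (4.3). As in (4.4), the covariances therefore contribute $o(\mathsf V)$. Also, $h^d\int K_h^2g$ is bounded and tends to $v\|K\|^2$ as $h\to0$ and $\widehat{\mathbf n}\to\infty$. Both statements are uniform over the fields allowed in $R_{\mathbf n}$.

The variance is thus at most $(1+o(1))v\|K\|^2\mathsf V$. Since $\|K\|^2=\nu\int\chi^2y^{a-1}dy$, this corresponds to the second term of (4.13). Hence

$$\limsup_{\min_kn_k\to\infty}\widehat{\mathbf n}^{2\theta}R_{\mathbf n}\le J_{P_{\mathbf p}}(\Lambda_\chi),$$

which completes the proof. ∎
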